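# PRINCIPAL PIVOTING WITH AND WITHOUT THE MINIMUM-RATIO TEST FOR ROW SUFFICIENT BOX LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

### Abstract

Wang processed box linear complementarity problems (BLCPs) with row sufficient matrices by means of a minimum-ratio test. We give a finite principal pivoting scheme for the same class that reads only signs and needs no nondegeneracy assumption. The ordinary least-index criss-cross rule is shown to cycle on this class. We then prove that, from every dictionary of the standard form of such a problem with $n$ pairs, at most $2n$ admissible pivots lead to a solution or a certificate of insolvability. This is an existence result, and the bound is sharp. For sufficient matrices it uses only the two classical criss-cross pivots. For row sufficient matrices it uses a third kind as well, and with these three kinds it extends to no other matrix. Finally, on certain positive definite problems that Wang's scheme solves in at most $n$ pivots, every scheme that exchanges one pair at a time and sees only the signs of the basic variables needs $n(n+1)/16$ expected pivots in the worst case.

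**Keywords** Box linear complementarity problem, Row sufficient, Criss-cross method, Admissible pivot

**MR Subject Classification** 90C33, 90C20, 90C49

## §1. Introduction

Murty's least-index scheme [13] solves linear complementarity problems (LCPs) with $P$-matrices by looking at signs alone, and Júdice and Pires [10] carried it over to BLCPs. The criss-cross method of [7, 9] does the same for LCPs with sufficient matrices. Den Hertog, Roos and Terlaky [9] also proved that this method processes all LCPs with the matrices $M$ and $M^\top$ exactly when $M$ is sufficient.

Row sufficiency alone guarantees that a feasible problem is solvable [4]. The pivoting schemes for this larger class, due to Lemke [11], Cottle [2] and Wang [16], all use a minimum-ratio test. Interior point bounds such as that of [12] do not cover the class, because they depend on the handicap, which is finite only for sufficient matrices.

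Wang [16] accepted the ratio test in exchange for the larger class. He also reported that his scheme was much faster than its criss-cross predecessor. This suggests three questions.

*Is the ratio test needed for row sufficient matrices?* It is not. The scheme of §2 reads only signs and is finite on every row sufficient BLCP. Some change to the least-index rule is unavoidable, since that rule cycles on Example 2.1.

*Is there always a short route made of admissible pivots, that is, pivots justified by the signs in the dictionary?* Fukuda, Lüthi and Namiki [6] proved that there is for solvable linear programs and sufficient LCPs under nondegeneracy assumptions. Fukuda and Terlaky [8] removed nondegeneracy for linear programs. Theorem 3.1 assumes neither nondegeneracy nor solvability, and it pivots on each index at most once. It covers sufficient matrices, hence convex quadratic programs, with the classical pivots. It covers row sufficient matrices when Wang's transitional pivot is admitted too. Theorem 3.2 shows that, for these pivots, the property characterizes row sufficiency.

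*Does the ratio test save pivots?* Theorem 4.1 gives positive definite problems on which it saves a factor of order $n$ over every Bard-type scheme, even one with memory and randomization. Here a Bard-type scheme exchanges one pair per step and sees only the signs of the basic variables. In the stronger model where an algorithm may jump between bases, the known deterministic lower bounds are linear for $P$-matrix problems [1] and almost quadratic for abstract cube orientations [15].

These results do not give a polynomial-time algorithm for row sufficient problems. In particular, the short route is constructed from a knowledge of its last dictionary.

Following [16], a BLCP asks for $x,y\in R^n$ such that

$$
\begin{cases}
w=Mz+q,\\
a\le x\le b,\\
y_i>c_i\ \Longrightarrow\ x_i=a_i,\\
y_i<c_i\ \Longrightarrow\ x_i=b_i.
\end{cases}
$$

Here $a\le b$, with $a_i=-\infty$ and $b_i=+\infty$ allowed, and $(w_i,z_i)$ is either $(y_i,x_i)$ or $(x_i,y_i)$. Pair $i$ is *in kilter* if it satisfies the last three conditions.

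A *principal dictionary* (PD) is any equivalent way of writing the linear system with one variable of each pair on the left. These variables are *basic*. Every PD is again denoted by $w=Mz+q$, with $M=[m_{ij}]$. Two PDs *differ on* the set of indices where their basic variables are different.

The matrix $M$ is *row sufficient* if the inequalities $\lambda_i(\lambda^\top M)_i\le0$ for all $i$ force equality for all $i$. It is *column sufficient* if $M^\top$ is row sufficient, and *sufficient* if it is both.

A *relation* is a linear form that is constant on the solutions of the linear system. Its $i$-th *product* is the product of its two coefficients at pair $i$. The relations are the forms $\lambda^\top w-(\lambda^\top M)z$, which gives the first property below. Properties 1.1 and 1.2 are known [2, 4], and Property 1.3 is a standard fact about matrices with nonnegative principal minors.

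**Property 1.1.** *$M$ is row sufficient iff no relation has all its products nonnegative and one positive. $M$ is column sufficient iff no difference $(\Delta w,\Delta z)$ of two solutions of the linear system has all $\Delta w_i\Delta z_i$ nonpositive and one negative. Hence each property passes from one PD to all the others.*

**Property 1.2.** *If $M$ is row sufficient, then*

*(i) $m_{rr}\ge0$ for every $r$;*

*(ii) $m_{rr}=0$ and $m_{rs}\ne0$ imply $m_{rs}m_{sr}<0$.*

**Proof.** For (i), take $\lambda=e_r$, the $r$-th unit vector. For (ii), take $\lambda=e_r-\varepsilon m_{rs}e_s$ with small $\varepsilon>0$. Then $\lambda_s(\lambda^\top M)_s<0$, so $\lambda_r(\lambda^\top M)_r=-\varepsilon m_{rs}m_{sr}$ must be positive. ∎

**Property 1.3.** *Let two PDs of a row sufficient system have constant columns $q$ and $q'$, and let them differ on $R\neq\emptyset$. Then $q_iq'_i\le0$ for some $i\in R$.*

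**Proof.** Set the nonbasic variables of the second PD to zero and substitute this point into the first. We get $M_{RR}q'_R+q_R=0$. If all the numbers $\gamma_i=q_i/q'_i$, $i\in R$, were positive, then $M_{RR}+\operatorname{diag}(\gamma_i)$ would be singular. A nonzero left null vector $\lambda$, extended by zeros, would satisfy $\lambda_i(\lambda^\top M)_i=-\gamma_i\lambda_i^2$ on $R$. This contradicts row sufficiency. ∎

The *standard form* of a BLCP replaces each pair $(x,y)$, whose index we omit, by one pair $(\xi,\eta)$ or by two pairs $(\xi,\eta)$, $(\xi',\eta')$.

| Type | Bounds | Substitution |
|---|---|---|
| L | only $a$ finite | $\xi=x-a,\quad \eta=y-c$ |
| U | only $b$ finite | $\xi=b-x,\quad \eta=c-y$ |
| B | both finite | $\xi=x-a,\quad \xi'=b-x,\quad \eta-\eta'=y-c$ |
| F | both infinite | $\xi-\xi'=x,\quad \eta=y-c,\quad \eta'=c-y$ |

A pair is in kilter iff its new variables can be chosen nonnegative and complementary. So the BLCP is equivalent to an LCP with $N\le2n$ pairs. Fixed and free variables need no separate treatment.

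**Property 1.4.** *The standard form has a PD. It is row sufficient if $M$ is, and column sufficient if $M$ is.*

**Proof.** For types L and U, keep the given choice of nonbasic variable. For type B, make $\xi,\eta'$ nonbasic if $x$ was nonbasic, and $\eta,\eta'$ otherwise. For type F, make $\xi,\xi'$ nonbasic if $x$ was nonbasic, and $\eta,\xi'$ otherwise. This gives a PD.

Let a relation have coefficients $\alpha,\beta,\alpha',\beta'$ at $\xi,\eta,\xi',\eta'$. For type B, the variables $\eta,\eta'$ can be raised together, so $\beta'=-\beta$. For type F, likewise, $\alpha'=-\alpha$. The relation is therefore also a relation in the original variables, and its product at $(x,y)$ is $\alpha\beta+\alpha'\beta'$. Similarly, $\Delta x\Delta y=\Delta\xi\Delta\eta+\Delta\xi'\Delta\eta'$ for a difference of two solutions. For types L and U the products are unchanged. Now apply Property 1.1. ∎

In §2 and §3, PDs and pivots refer to the standard form, and the *basic solution* of a PD is $z=0$, $w=q$. Suppose that every pair has $a_i<b_i$ and a finite bound. Then such a PD is simply a PD of the BLCP with each nonbasic $x_i$ placed at a bound and each nonbasic $y_i$ at $c_i$. Its negative constants mark the pairs that are out of kilter.

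A PD is *terminal* if $q\ge0$, or if some row has $q_r<0$ and no positive entry $m_{rj}$. In the first case its basic solution solves the problem. In the second case $w_r<0$ whenever $z\ge0$, so the problem is insolvable.

## §2. The Scheme

Let $S$ be the set on which the current PD differs from the initial one. Define $D=[d_{ij}]$ by

$$
d_{ij}=\begin{cases}-m_{ij},& j\in S,\\ 1,& j\notin S,\ j=i,\\ 0,& j\notin S,\ j\ne i.\end{cases}
$$

The current PD can be pivoted back on $S$, so $M_{SS}$ and $D$ are nonsingular. Call the index $i$ *deficient* if the first nonzero term of $(q_i,d_{i1},\dots,d_{iN})$ is negative.

**Step 0 (Initialization).** Take any PD and put $S:=\emptyset$.

**Step 1 (Choice of a row).** If $q\ge0$, stop with a solution. Otherwise let $r$ be the least deficient index.

**Step 2 (Pivoting).**

**2.1.** If $m_{rr}>0$, pivot on $m_{rr}$, replace $S$ by $S\triangle\{r\}$, and return to Step 1.

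**2.2.** If row $r$ of $M$ has no positive entry, stop: the problem is insolvable.

**2.3.** Otherwise let $s$ be the least index with $m_{rs}>0$. By Property 1.2, $m_{rr}=0$ and $m_{sr}<0$. Pivot on the nonsingular block $\{r,s\}$, replace $S$ by $S\triangle\{r,s\}$, and return to Step 1.

**Remark 2.1.** Every decision depends only on signs of dictionary entries. Unlike the criss-cross method, the scheme may select a row with $q_r=0$. The tie-breaking comes from the lexicographic perturbation of [5]; a related perturbation is used for $P$-matroids in [1]. The three cases in the next proof are those of [7, 9]. The new observation is that, after perturbation, Case 1 does not need column sufficiency.

**Theorem 2.1.** *The scheme is finite on every BLCP with a row sufficient matrix.*

**Proof.** For the proof only, add $\varepsilon^j$ to the $j$-th constant of the initial PD, for each $j$. This shifts the $j$-th initially basic variable by $\varepsilon^j$. That variable is currently $z_j$ if $j\in S$, and $w_j$ otherwise. The current constants therefore become

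$$q_i(\varepsilon)=q_i+\sum_j d_{ij}\varepsilon^j .$$

Fix $\varepsilon>0$ so small that, in every PD, $q_i(\varepsilon)$ is negative for the deficient indices and positive for all the others. We work in the perturbed system.

Suppose that the scheme cycles, and let $k$ be the largest index pivoted on in the cycle. The cycle contains two PDs at which $k$ is about to be pivoted on and which differ at $k$. They agree at all indices above $k$. Each of them is of one of two kinds:

(a) $r=k$. Then $q_k(\varepsilon)<0$, and $q_j(\varepsilon)>0$ for $j<k$.

(b) $s=k$. Then $r<k$, $q_r(\varepsilon)<0$, $m_{rk}>0$, and $m_{rj}\le0$ for $j<k$.

*Case 1: both are of kind (a).* Their constants have equal, nonzero signs at every index $j\le k$. This contradicts Property 1.3.

*Case 2: one is of each kind.* Take the row

$$w_r=q_r(\varepsilon)+\sum_j m_{rj}z_j$$

of the PD of kind (b), and evaluate it at the basic solution of the other PD. At that point all variables with index below $k$ are nonnegative, $z_k<0$, and $z_j=0$ for $j>k$. The left side is nonnegative and the right side is negative, which is impossible.

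*Case 3: both are of kind (b).* Add the relations $w_r-\sum_jm_{rj}z_j$ given by the two selected rows. At an index below $k$, both coefficients of the sum are nonnegative. At $k$ both are negative, because the two PDs have different nonbasic variables there. At an index above $k$, the common basic variable has coefficient zero. So all products are nonnegative and the $k$-th is positive, contrary to Property 1.1. ∎

**Theorem 2.2.** *On a row sufficient BLCP the scheme stops at a terminal PD, so its answer is correct.*

**Proof.** Only Step 2.2 needs checking. There $m_{rj}\le0$, and hence $d_{rj}\ge0$, for all $j$. Since $r$ is deficient, $q_r<0$. ∎

**Example 2.1.** Let $c=0$, let $x_1,x_2,x_5\ge0$ and $x_3,x_4\in[-1,1]$, and let

$$
\begin{aligned}
y_1&=x_1+x_3-x_5+3, & y_3&=x_2-x_1, & y_5&=x_5+5x_4,\\
y_2&=x_2-x_3-5x_4-x_5+3, & y_4&=x_4-2x_3.
\end{aligned}
$$

The five numbers $\lambda_i(\lambda^\top M)_i$ are

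$$
\lambda_1(\lambda_1-\lambda_3),\quad \lambda_2(\lambda_2+\lambda_3),\quad \lambda_3(\lambda_1-\lambda_2-2\lambda_4),\quad \lambda_4(\lambda_4+5\lambda_5-5\lambda_2),\quad \lambda_5(\lambda_5-\lambda_1-\lambda_2).
$$

Suppose that all are nonpositive. We may assume $\lambda_3\ge0$. The first two give $\lambda_1\ge0\ge\lambda_2$. The fifth then gives $\lambda_5\ge\lambda_2$, and the fourth gives $\lambda_4\le0$. It follows that $\lambda_1=\lambda_2=0$: use the third number if $\lambda_3>0$, and the first two if $\lambda_3=0$. Then $\lambda_5=\lambda_4=0$, and all five numbers vanish. So $M$ is row sufficient.

The ordinary least-index rule runs as follows. The letters $l,u,\beta$ mean that $x_i$ is at its lower bound, at its upper bound, or basic. Every pivot is on a positive diagonal entry.

| Step | Position of $x$ | Basic values | Least pair out of kilter |
|---|---|---|---|
| 0 | $l\,l\,l\,l\,l$ | $2,\ 9,\ 0,\ 1,\ -5$ | 5 |
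| 1 | $l\,l\,l\,l\,\beta$ | $-3,\ 4,\ 0,\ 1,\ 5$ | 1 |
| 2 | $\beta\,l\,l\,l\,\beta$ | $3,\ 4,\ -3,\ 1,\ 5$ | 3 |
| 3 | $\beta\,l\,\beta\,l\,\beta$ | $0,\ 1,\ 2,\ -5,\ 5$ | 3 |
| 4 | $\beta\,l\,u\,l\,\beta$ | $1,\ 2,\ -1,\ -3,\ 5$ | 4 |
| 5 | $\beta\,l\,u\,\beta\,\beta$ | $-14,\ 2,\ 14,\ 2,\ -10$ | 1 |
| 6 | $l\,l\,u\,\beta\,\beta$ | $14,\ 2,\ 0,\ 2,\ -10$ | 4 |
| 7 | $l\,l\,u\,u\,\beta$ | $9,\ 2,\ 0,\ -1,\ -5$ | 5 |

The problem is unchanged if we simultaneously exchange pairs 1 and 2, negate pairs 3 and 4, and exchange $x_5$ with $y_5$. This symmetry maps step 0 to step 7. Pairs 1 and 2 are never out of kilter together, so the next seven pivots mirror the first seven and return to step 0. The rule cycles with period 14.

## §3. Short Sequences of Admissible Pivots

Let $q_r<0$ in a PD. The following pivots are called *admissible*:

- the *diagonal* pivot on $\{r\}$, if $m_{rr}>0$;
- the *exchange* pivot on $\{r,s\}$, if $m_{rr}=0$ and $m_{rs}>0>m_{sr}$;
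- the *transitional* pivot on $\{s\}$, if $m_{rr}=m_{rs}=0$ and $m_{sr}<0<m_{ss}$.

The first two are the classical criss-cross pivots. The third is taken from the transitional step of [16]. In contrast to §2, the constant $q_r$ must be strictly negative.

A perturbation alone does not remove the nondegeneracy assumption of [6], because a pivot that is admissible for the perturbed problem may have $q_r=0$ in the original one. We first choose a target PD. We then apply the ratio test of [16] only to the indices that still differ from the target.

**Theorem 3.1.** *Let $M$ be row sufficient. From every PD of the standard form, some sequence of admissible pivots with pairwise disjoint index sets leads to a terminal PD. Its length is at most $N\le2n$. If $M$ is sufficient, it contains no transitional pivot.*

**Proof.** *The artificial column.* Add a column $tp$, with $p>0$, to the starting PD. Every PD then has a constant column $q(t)=q+tp$, where its own $p$ is the image of the starting $p$ under the nonsingular matrix $D$ of §2. By avoiding finitely many hyperplanes, choose the starting $p$ so that in every PD

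$$p_i\neq0\ \text{ for all } i,\qquad q_ip_j\ne q_jp_i\ \text{ whenever } i\ne j \text{ and } q_i\ne0 .$$

Then no component of $q(t)$ is constant, and at most one component vanishes at any given $t>0$.

*The target.* The values $t\ge0$ for which the system has a nonnegative solution form a half-line $[t^*,\infty)$. By Theorems 2.1 and 2.2, for each $t>t^*$ some PD has $q(t)\ge0$. There are finitely many PDs, so a single one serves for a sequence of values decreasing to $t^*$. Call it the target, and mark its data with a star. Its constants are nonconstant affine functions of $t$, so for some $\delta>0$

$$q^*(t)>0\qquad(t^*<t<t^*+\delta).\tag{3.1}$$

The target is terminal for the original problem. If $t^*=0$, then $q^*\ge0$. If $t^*>0$, the minimality of $t^*$ forces a component $q^*_r(t^*)$ to vanish, and the other components are positive. By (3.1), $p^*_r>0$, so $q^*_r<0$. If some $m^*_{rj}$ were positive, a small positive value of $z_j$ would make all basic variables positive at $t^*$, and $t$ could be lowered further. Hence row $r$ has no positive entry.

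*The invariant.* Let $R$ be the set on which the current PD differs from the target. We pivot only inside $R$, so every pivot removes its indices from $R$ for good. We maintain the condition

$$q_i(t)\ge0\ \text{ for all } i\in R,\ \text{ for some } t>t^*.\tag{3.2}$$

It holds at the start for large $t$.

Suppose that (3.2) holds and $R\ne\emptyset$. Let $\tau$ be the least $t\ge t^*$ with $q_R(t)\ge0$. If $\tau=t^*$, then $q_R(t)>0$ for $t$ slightly above $t^*$. Together with (3.1), this contradicts Property 1.3. So $\tau>t^*\ge0$, and some $r\in R$ has $q_r(\tau)=0$ and $p_r>0$. In particular,

$$q_r=-\tau p_r<0 .$$

*Case 1: $m_{rr}>0$.* Make the diagonal pivot on $\{r\}$, which is admissible. It does not move the basic solution at $t=\tau$. So (3.2) holds for $R\setminus\{r\}$ with $t=\tau$.

*Case 2: $m_{rr}=0$.* Take $t$ with $t^*<t<\min(\tau,t^*+\delta)$. Then $q_r(t)<0$. The target's basic solution at $t$ is nonnegative and has $z_j=0$ outside $R$. Substituting it into row $r$ shows that $m_{rj}>0$ for some $j\in R$. By Property 1.2, $m_{jr}<0$.

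Consider the values $\theta\ge0$ that satisfy

$$q_i(\tau)+\theta m_{ir}\ge0\qquad(i\in R).\tag{3.3}$$

The value $0$ is one of them, and they are bounded because $m_{jr}<0$. Take the largest. Equality then holds for some $s\in R$ with $m_{sr}<0$. Let $P$ be the solution of the system with $t=\tau$, $z_r=\theta$ and all other nonbasic variables zero. At $P$ we have $w_R\ge0$ and $w_r=w_s=0$. By Property 1.2, $m_{rs}\ge0$.

If $m_{rs}>0$, make the exchange pivot on $\{r,s\}$. The point $P$ is the new basic solution at $t=\tau$. So (3.2) holds for $R\setminus\{r,s\}$.

If $m_{rs}=0$, Property 1.2 applied to row $s$ gives $m_{ss}>0$. Make the transitional pivot on $\{s\}$. Row $r$ does not contain $z_s$, so that row is unchanged. In particular $q_r<0$, $q_r(\tau)=0$, $m_{rr}=0$ and $m_{rj}>0$ still hold. Both $r$ and $j$ remain in $R$, and again $m_{jr}<0$. At $P$, all the new nonbasic variables except $z_r$ vanish, so the same $\theta$ satisfies (3.3) in the new PD. We may therefore take the largest solution of (3.3) again and repeat. Since $R$ shrinks each time, an exchange pivot eventually occurs and restores (3.2).

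We thus reach $R=\emptyset$, that is, the target. Finally, let $M$ be sufficient. By Properties 1.1 and 1.4, Property 1.2 also applies to the transpose of every dictionary matrix. So $m_{rr}=0$ and $m_{sr}<0$ imply $m_{rs}>0$, and no transitional pivot occurs. ∎

**Remark 3.1.** The bound $2n$ is attained by $y_i=x_i-2$, $0\le x_i\le1$, $c=0$, starting from $x=0$. Only diagonal pivots are admissible there, and each $x_i$ must enter the basis and then leave it at its upper bound.

**Corollary 3.1.** *Consider a linear program with $k$ inequality constraints and $l$ nonnegative variables. From every basis, at most $\min(k,l)$ criss-cross pivots lead to an optimal, a primal inconsistent or a dual inconsistent dictionary.*

**Proof.** The LCP of a basis has a skew-symmetric matrix with zero diagonal blocks of orders $k$ and $l$. It is sufficient, so Theorem 3.1 uses only exchange pivots, which are the criss-cross pivots of the program. Each of them uses up one of the $k$ initially basic indices and one of the $l$ initially nonbasic indices. ∎

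**Corollary 3.2.** *On a row sufficient BLCP, choosing an admissible pivot uniformly at random at every step reaches a terminal PD with probability one.*

**Proof.** There are finitely many PDs, and a terminal one can be reached from each. ∎

The converse uses a theorem of Cottle and Guu [3]: a matrix is row sufficient iff, in each of its principal pivotal transforms, every principal submatrix of order at most two is row sufficient.

**Theorem 3.2.** *If $M$ is not row sufficient, then the standard form of some BLCP with matrix $M$ has a PD that is not terminal and has no admissible pivot.*

**Proof.** We first show that some PD of the original system violates (i) or (ii) of Property 1.2. Suppose that none does. By [3] and (i), some PD has a principal submatrix $A=[a_{ij}]$ of order two that is not row sufficient, and a vector $\lambda$ witnessing this has no zero component. After changing the signs of rows together with the matching columns, we may assume

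$$\lambda>0,\qquad \lambda^\top A\le0,\qquad \lambda^\top A\ne0 .$$

Then $a_{12},a_{21}\le0$, so by (ii) a row with a zero diagonal entry vanishes. If one row vanishes, the other is nonpositive and therefore vanishes too, which is impossible. Hence $a_{11},a_{22}>0$. One of the inequalities $\lambda_1a_{11}\le-\lambda_2a_{21}$ and $\lambda_2a_{22}\le-\lambda_1a_{12}$ is strict, so $\det A<0$. A pivot on $a_{11}$ now produces a negative diagonal entry, a contradiction.

Take a violating PD and put $c=0$. Its constant column can be prescribed by a suitable choice of the original $q$. The bounds used below for types L and U are zero.

Suppose that $m_{rr}<0$. Give pair $r$ the bounds $[0,1]$ if $w_r=y_r$, and infinite bounds otherwise. Give all other pairs type L. Let $q_r=-1$ and let the other constants be $1$. In the PD built in Property 1.4, row $r$ is the only row with a negative constant. It has an additional entry $+1$, so the PD is not terminal. Its diagonal entry is negative, so no pivot is admissible.

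Suppose instead that $m_{rr}=0$, $m_{rs}\ne0$ and $m_{rs}m_{sr}\ge0$. Giving a pair type U rather than L changes the signs of its row and column. Choose the types so that $m_{rs}>0$ and $m_{jr}\ge0$ for all $j$, and let $q_r$ be the only negative constant. Again the PD is not terminal and has no admissible pivot. ∎

## §4. What the Ratio Test Saves

In this section $M$ is a $P$-matrix and the problem is the LCP $y=Mx+q$. A *Bard-type scheme* starts with $y$ basic and pivots on one diagonal entry at each step, whether or not that pivot is admissible. It sees only the signs of the basic variables in the PDs it visits. Its memory, computation and use of randomness are unrestricted. Examples are Murty's scheme, the least-index criss-cross method and, on nondegenerate problems, the scheme of §2.

**Theorem 4.1.** *For every $n$ there is a finite family of nondegenerate LCPs of order $n$ with $\|M-I\|_2\le1/4$ such that*

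*(i) the scheme of [16] with $p=(1,\dots,1)^\top$ solves each member in at most $n$ pivots;*

*(ii) every Bard-type scheme needs, on some member, at least $n(n+1)/16$ expected pivots to reach the solution.*

**Proof.** Put $\delta=1/(4n)$ and $\rho=\delta/4$. A member is given by signs $\sigma\in\{\pm1\}^n$ and an ordering $j_1,\dots,j_n$ of the indices. Let $\mu_{j_k}=\rho^k$. Let $(x^*_j,y^*_j)$ be $(\mu_j,0)$ if $\sigma_j=1$, and $(0,\mu_j)$ otherwise. With $p$ as in (i), define

$$M=I+\delta\,p\,\sigma^\top,\qquad q=y^*-Mx^* .$$

Then $\|M-I\|_2=1/4$, so $M$ is positive definite and $(x^*,y^*)$ is the only solution.

Consider a PD in which $x_j$ is basic exactly for $j\in B$. Call $j$ *wrong* if this PD differs at $j$ from the PD of the solution, and let $W$ be the set of wrong indices. At the basic solution of $y=Mx+q+tp$, put $h=t+\delta\sigma^\top(x-x^*)$. Then

$$x_j-y_j=\sigma_j\mu_j-h.\tag{4.1}$$

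Consequently $x_j-x^*_j=-h\,\mathbf 1_{j\in B}-\mu_j\mathbf 1_{j\in W}$, and therefore

$$\Big(1+\delta\sum_{j\in B}\sigma_j\Big)h=t-\delta\sum_{j\in W}\sigma_j\mu_j.\tag{4.2}$$

The factor on the left lies in $[3/4,5/4]$.

As $t$ decreases in the scheme of [16], $h$ decreases continuously by (4.2). By (4.1), each $x_j-y_j$ increases, so each index is pivoted on at most once. This proves (i). In the terminology of Pang and Chandrasekaran [14], $p$ is an $n$-step vector.

Now let $t=0$, and let $j_k$ be the first wrong index in the ordering. The later numbers $\mu_j$ add up to at most $\mu_{j_k}/15$. By (4.2), $-h$ has the sign $\sigma_{j_k}$, and $\rho\mu_{j_k}<|h|<\mu_{j_k}$. Hence

$$
\operatorname{sign}(x_{j_i}-y_{j_i})=\begin{cases}\sigma_{j_i},& i<k,\\ \sigma_{j_k},& i\ge k.\end{cases}\tag{4.3}
$$

In particular the problem is nondegenerate.

Choose the signs and the ordering independently and uniformly at random. By averaging, it suffices to prove the bound in expectation for a deterministic scheme. We divide its run into phases $k=1,\dots,n$ and give it some extra information.

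At the start of phase $k$, disclose the value $\sigma_{j_k}$ but not the index $j_k$. The phase ends as soon as $j_k$ is not wrong, which may happen at once. At that moment, before the signs of the current PD are read, disclose $j_k$ and start the next phase. The solution cannot be reached before all phases have ended.

In every PD read during phase $k$, the index $j_k$ is wrong. By (4.3), the signs of such a PD are determined by the data already disclosed. So the scheme learns nothing further, except that the phase has not yet ended. In particular, at the start of phase $k$ the ordering and the signs of the $\ell=n-k+1$ undisclosed indices are still independent and uniform.

Among these indices, let $c_+$ have $y_j$ basic and $c_-$ have $x_j$ basic at the start of the phase. Given $\sigma_{j_k}=\pm1$, exactly $c_\pm$ of the $\ell$ possible values of $j_k$ make it wrong. The scheme pivots on these candidates in a fixed order until it meets $j_k$, and reaching the $i$-th candidate takes at least $i$ pivots. The expected length of the phase is therefore at least

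$$\frac1{2\ell}\left(\frac{c_+(c_++1)}2+\frac{c_-(c_-+1)}2\right)\ge\frac{\ell}{8},$$

because $c_++c_-=\ell$. Summing over $\ell=1,\dots,n$ gives (ii). ∎

#### REFERENCES

[1] Borzechowski, M. & Weber, S., On degeneracy in the P-matroid oriented matroid complementarity problem, arXiv:2302.14585 (2023).

[2] Cottle, R. W., The principal pivoting method revisited, *Math. Programming*, **48** (1990).

[3] Cottle, R. W. & Guu, S.-M., Two characterizations of sufficient matrices, *Linear Algebra Appl.*, **170** (1992), 65–74.

[4] Cottle, R. W., Pang, J.-S. & Venkateswaran, V., Sufficient matrices and the linear complementarity problem, *Linear Algebra Appl.*, **114/115** (1989), 231–249.

[5] Dantzig, G. B., Orden, A. & Wolfe, P., The generalized simplex method for minimizing a linear form under linear inequality restraints, *Pacific J. Math.*, **5** (1955), 183–195.

[6] Fukuda, K., Lüthi, H.-J. & Namiki, M., The existence of a short sequence of admissible pivots to an optimal basis in LP and LCP, *Int. Trans. Oper. Res.*, **4** (1997), 273–284.

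[7] Fukuda, K. & Terlaky, T., Linear complementarity and oriented matroids, *J. Oper. Res. Soc. Japan*, **35** (1992), 45–61.

[8] Fukuda, K. & Terlaky, T., On the existence of a short admissible pivot sequence for feasibility and linear optimization problems, *Pure Math. Appl.*, **10** (1999), 431–447.

[9] den Hertog, D., Roos, C. & Terlaky, T., The linear complementarity problem, sufficient matrices, and the criss-cross method, *Linear Algebra Appl.*, **187** (1993), 1–14.

[10] Júdice, J. J. & Pires, F. M., Basic-set algorithm for a generalized linear complementarity problem, *J. Optim. Theory Appl.*, **74** (1992), 391–411.

[11] Lemke, C. E., Bimatrix equilibrium points and mathematical programming, *Management Sci.*, **11** (1965), 681–689.

[12] Ma, H., Végh, L. A. & Vladu, A., Newton steps are faster for linear complementarity problems, arXiv:2611.07815 (2026).

[13] Murty, K. G., Note on a Bard-type scheme for solving the complementarity problem, *Opsearch*, **11** (1974), 123–130.

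[14] Pang, J.-S. & Chandrasekaran, R., Linear complementarity problems solvable by a polynomially bounded pivoting algorithm, *Math. Programming Study*, **25** (1985), 13–27.

[15] Schurr, I. & Szabó, T., Finding the sink takes some time: an almost quadratic lower bound for finding the sink of unique sink oriented cubes, *Discrete Comput. Geom.*, **31** (2004), 627–642.

[16] Wang, Z. M., A new principal pivoting scheme for box linear complementarity problems, *Chinese Ann. Math. Ser. B*.
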